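# Non-Gaussian Sensors Give Polylogarithmic Regret in Partially Observable Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adaptive control of a stable, partially observable linear system with quadratic cost. The sensor noise is a Gaussian plus an arbitrary bounded part, and neither the system matrices nor the law of the bounded part is known. We propose TestCommit, an algorithm that explores only when a test finds its closed-loop data uninformative. Its regret against the optimal causal controller, which is nonlinear in general, is always $\tilde O(\sqrt T)$. Our main result is that, for almost every system with no more inputs than states, the regret is $\mathrm{polylog}(T)$ as soon as one sensor is not Gaussian. With Gaussian sensors, order $\sqrt T$ is unavoidable around the same systems. No persistence of excitation is assumed: we prove that the optimal closed loop reveals the plant.

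## 1 Introduction

An agent that controls an unknown system learns only from the data its own actions produce. In linear quadratic control, the optimal feedback is a poor experiment, because different plants generate the same closed loop under it. The agent has to pay for exploration, and with full state observation the optimal regret is of order $\sqrt T$ (Simchowitz and Foster, 2020).

Lale et al. (2020a) posed the regret problem for partially observable systems and analyzed the explore-then-commit algorithm ExpCommit. They stated a bound of $\tilde O(T^{2/3})$ and set $\tilde O(\sqrt T)$ as a goal, which has since been reached.

Partial observability also raises a question with no fully observed counterpart. The controller feeds sensor noise back into the plant. *Can this noise do the exploration for free?* Lale et al. (2020b) obtain polylogarithmic regret when the benchmark controller is assumed to be persistently exciting. Ziemann and Sandberg (2022) point out that it is not known when the optimal controller has this property, and they give Gaussian systems on which such regret is impossible. We show that the answer is decided by the shape of the noise.

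**Contributions:** We keep the model of Lale et al. (2020a), with $A,B,C$ all unknown, and add to each sensor a bounded noise of unknown law. This covers dithered quantization error and Gaussian location mixtures, and it includes the Gaussian model. We prove a dichotomy for the local minimax regret.

- If all sensors are Gaussian, it is $\tilde\Theta(\sqrt T)$.
- If any sensor is non-Gaussian, however slightly, it is at most $\mathrm{polylog}(T)$.

This holds for almost every stable system with no more inputs than states, and for every stable single-input single-output system whose optimal controller is nonzero. One algorithm attains both rates without knowing which case it faces. To our knowledge, this is the first polylogarithmic regret bound against the optimal controller in this problem that allows fully unknown dynamics and a positive definite input cost without assuming excitation.

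The main step is a rigidity theorem (Theorem 3.3). Under optimal feedback with Gaussian sensors, an error in the plant can be hidden by an error in the noise model. With a non-Gaussian sensor it cannot. The optimal filter has no closed form in this case, so we study it under large exponential tilts, where it becomes piecewise linear and its jumps expose the error.

The results are statistical. Like ExpCommit, our algorithm searches a nonconvex model set, and we make no claim about its running time.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $X^{(i)}$ for the $i$th column of $X$. For sequences, $(G*u)_t=\sum_jG_ju_{t-j}$, $\|G\|_1=\sum_j\|G_j\|$ and $G(\mathsf z)=\sum_jG_j\mathsf z^j$.

The system $\Theta=(A,B,C)$ evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t+v_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$, $z_t\sim\mathcal N(0,\sigma_z^2I)$ and $v_t\sim\mu$ are mutually independent and i.i.d. in time, with known $\sigma_w,\sigma_z>0$.

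**Assumption 2.1.** $\Theta$ lies in a known compact set $\mathcal S$ of systems with spectral radius $\rho(A)<1$.

**Assumption 2.2.** $\mu=\mu_1\otimes\dots\otimes\mu_m$, where each $\mu_i$ is a mean-zero law on a known interval $[-\nu,\nu]$.

Let $\mathcal M$ be the weakly compact set of such $\mu$. An *instance* is a pair $\theta=(\Theta,\mu)\in\mathcal S\times\mathcal M$. Sensor $i$ is Gaussian exactly when $\mu_i=\delta_0$, and $\mu=\delta_0$ is the LQG problem.

The input $u_t$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $y_0,\dots,y_t$ and the agent's random seed. For known $Q\succeq0$ and $R\succ0$, let $\mathrm{Cost}_T=\sum_{t<T}(y_t^\top Qy_t+u_t^\top Ru_t)$ and
$$\mathrm{Regret}_\theta(T)=\mathbb E_\theta\,\mathrm{Cost}_T-\min_{\text{causal policies}}\mathbb E_\theta\,\mathrm{Cost}_T .$$
The minimum is superadditive in $T$, so it is at most $TJ_*$, where $J_*$ is the optimal average cost. Our upper bounds therefore also hold against $TJ_*$. We take expectations because the realized cost of even the optimal controller fluctuates on the scale $\sqrt T$.

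**Conventions.** The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the known data. So does the rate $\lambda<1$, which may increase from line to line. We write $a\lesssim b$ if $a\le O(\log^cT)\,b$ for an absolute exponent $c$. A quantity is *negligible* if it is $O(T^{-b})$ for every $b$, uniformly in $\theta$. A random variable is negligible if its $L^2$ norm is. We set $H=\lceil\log^3T\rceil$, so that $\lambda^{\sqrt H}$ is negligible. In proofs, $T$ is large.

**The optimal controller.** Let $P$ and $\Sigma$ be the stabilizing solutions of the Riccati equations
$$P=C^\top QC+A^\top P(A-BK),\qquad K=\Psi^{-1}B^\top PA,\qquad \Psi=R+B^\top PB,$$
$$\Sigma=\sigma_w^2I+A(I-LC)\Sigma A^\top,\qquad L=\Sigma C^\top\Sigma_e^{-1},\qquad \Sigma_e=C\Sigma C^\top+\sigma_z^2I,$$
and put $\bar A=(I-LC)A$. We use the following standard facts (Anderson and Moore, 1979, 1989). The solutions exist for every stable $A$, and by the implicit function theorem they are analytic in $\Theta$. Uniformly on compact sets, the $j$th powers of $A$, $A-BK$ and $\bar A$ are $O(\lambda^j)$, and both Riccati recursions converge geometrically.

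Let $\hat x_t=\mathbb E[x_t|\mathcal F_t]$. The error $x_t-\hat x_t$ does not depend on the policy. Completing squares therefore gives, for every noise law,
$$\mathrm{Regret}_\theta(T)=\sum_{t<T}\mathbb E\,(u_t+K_t\hat x_t)^\top\Psi_t(u_t+K_t\hat x_t),\tag{1}$$
where the finite-horizon matrices satisfy $R\preceq\Psi_t\preceq\Psi$ and $K_t=K+O(\lambda^{T-t})$.

**Definition 2.1.** The Markov parameters are $G_j=CA^{j-1}B$ for $j\ge1$. The uncontrolled output is $d=y-G*u$. Thus $d_t=Cx_t^w+z_t+v_t$, where $x^w_{t+1}=Ax^w_t+w_t$.

Put $M_j=KA^{j-1}B$ for $j\ge 1$ and $q_t=K\,\mathbb E[x^w_t|d_{\le t}]$. The *control error* is
$$\varepsilon_t:=u_t+K\hat x_t=u_t+(M*u)_t+q_t .\tag{2}$$
The convolution inverse $Y$ of $I+M$ has $Y_0=I$ and $Y_j=-K(A-BK)^{j-1}B$.

Starting the noises at time $-\infty$ gives stationary versions of $x^w$, $d$ and $q$, and the stationary optimal input $u^*=-Y*q$. The Gaussian part $g=d-v$ has an ordinary Kalman filter. With
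$$k_j=K\bar A^jL\ \ (j\ge0),\qquad W_0=\Sigma_e^{-1/2},\qquad W_j=-\Sigma_e^{-1/2}CA\bar A^{j-1}L\ \ (j\ge1),$$
we have $K\,\mathbb E[x_t^w|g_{\le t}]=(k*g)_t$, and $e=W*g$ is standard white noise. The filter $W$ has a causal, exponentially decaying inverse. If $k=0$, then $u^*=0$ for every $\mu$.

**Definition 2.2.** An instance is *nondegenerate* if at least one of the following holds.

- (a) For some $\mathsf z\in(-1,1)$, the columns $k(\mathsf z)^{(i)}$ with $\mu_i\ne\delta_0$ span $\mathbb R^p$.
- (b) For some $i$ with $\mu_i\neq\delta_0$, the vectors $k_0^{(i)},\dots,k_{n-1}^{(i)}$ span $\mathbb R^p$, and $W_1^{(i)},\dots,W_n^{(i)}$ are nonzero.

Both conditions are open. They involve $\mu$ only through the list of non-Gaussian sensors.

## 3 Test, then Commit

TestCommit runs in epochs of doubling length. At the start of each epoch, it checks whether the data already determine the Markov parameters, and it explores only if they do not. It then commits to an estimate of them and learns the filter online. All selections are made measurably.

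> **Algorithm 1: TestCommit**
>
> Let $N_0$ be the least power of two with $N_0\ge H^2$. Play $u_t=0$ for $t<N_0$. For $N=N_0,2N_0,4N_0,\dots$, run the following epoch on $N\le t<2N$.
>
> 1. **Test.** Form the set $\mathcal C_N$ in (3), with $\mathcal C_{N_0}=\emptyset$. If it is nonempty and $\|G(\Theta')-G(\Theta'')\|_1\le N^{-1/4}$ for all $\Theta',\Theta''\in\mathcal C_N$, choose $\hat\Theta\in\mathcal C_N$ and go to step 3.
> 2. **Explore.** Let $N_e=\lceil\sqrt N\rceil$. Play $N_e+2n$ independent uniform inputs in $\{\pm1\}^p$. Set $\tilde G_j=N_e^{-1}\sum_{t=N}^{N+N_e-1}y_{t+j}u_t^\top$, and choose $\hat\Theta\in\mathcal S$ minimizing $\max_{1\le j\le2n}\|G_j(\hat\Theta)-\tilde G_j\|$.
> 3. **Commit.** Play the control law (6) for the rest of the epoch.

**Theorem 3.1 (Regret Upper Bound).** There is an absolute constant $c$ such that, for all $T\ge3$, TestCommit satisfies the following.

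1. $\mathrm{Regret}_\theta(T)=O(\sqrt T\log^cT)$, uniformly over all instances.
2. For every compact set $\mathcal K$ of nondegenerate instances, there is a constant $C_{\mathcal K}$, independent of $T$, with
$$\sup_{\theta\in\mathcal K}\mathrm{Regret}_\theta(T)\le C_{\mathcal K}\log^cT .$$

The algorithm knows neither $\mu$ nor $\mathcal K$. The second bound is impossible with Gaussian sensors.

**Theorem 3.2 (Gaussian Lower Bound).** Let $\Theta$ be stable with $k\ne0$, and let $\mathcal U$ be a neighborhood of $\Theta$. There is $\kappa>0$ such that, for all large $T$, every policy has $\sup_{\Theta'\in\mathcal U}\mathrm{Regret}_{(\Theta',\delta_0)}(T)\ge\kappa\sqrt T$.

**Corollary 3.1 (Dichotomy).** Let $\Theta$ be stable, and suppose that either

- $p=m=1$ and $k\ne0$, or
- $p\le n$, $Q\ne0$, and $\Theta$ lies outside a fixed set of Lebesgue measure zero.

For every $\mu\in\mathcal M$, the minimax regret over each sufficiently small compact neighborhood of $\Theta$ is $\tilde\Theta(\sqrt T)$ if $\mu=\delta_0$, and is at most a constant times $\log^cT$ otherwise.

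### 3.1 Learning Markov Parameters

The deterministic part of the controller depends on $\Theta$ only through $G$, in a Lipschitz way. No controllability or observability is needed.

**Lemma 3.1.** Let $\Theta,\Theta'\in\mathcal S$ and $\Delta=G(\Theta)-G(\Theta')$.

1. $\|\Delta_j\|=O(\lambda^j)\max_{l\le2n}\|\Delta_l\|$ for all $j$.
2. There is an operator $V=V(\Theta)=(V_1,V_2,\dots):\ell^2\to\mathbb R^p$ of norm $O(1)$ such that $K=\sum_{j\ge1}V_jCA^j$ and $\|V-V'\|+\sup_j\|M_j-M_j'\|=O(\|\Delta\|_1)$.

Our test asks whether the residual $y-G(\Theta')*u$ looks like an uncontrolled output. For a sequence $\xi$ of vectors in $\mathbb R^m$, let $\|\xi\|_1$ be the sum of the absolute values of its coordinates. Put $\langle\xi,d\rangle_t=\sum_s\xi_s^\top d_{t+s}$, omitting the subscript when $t=0$.

Fix a list $\xi^1,\xi^2,\dots$ of all finitely supported rational sequences on $s\le0$ with $\|\xi\|_1\le1$. Allow repetitions, so that $\xi^j$ is supported on $-j<s\le0$. Define
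$$\varphi_\theta(\xi)=\mathbb E_\theta\,e^{\mathrm i\langle\xi,d\rangle}\ \ (d\text{ stationary}),\qquad\hat\varphi_{N,\Theta'}(\xi)=\frac2N\sum_{N/2\le t<N}e^{\mathrm i\langle\xi,\,y-G(\Theta')*u\rangle_t}.$$
Let $\hat G^{\rm old}$ be the previous epoch's estimate. The set $\mathcal C_N$ consists of all $\Theta'\in\mathcal S$ such that, for some $\mu'\in\mathcal M$,
$$\max_{j\le H}\big|\hat\varphi_{N,\Theta'}(\xi^j)-\varphi_{(\Theta',\mu')}(\xi^j)\big|\le\frac H{\sqrt N}\qquad\text{and}\qquad\|G(\Theta')-\hat G^{\rm old}\|_1\le\frac{H^3}{N^{1/4}}.\tag{3}$$

**Lemma 3.2 (Confidence Sets).** Outside an event of negligible probability, the true instance satisfies (3) in every epoch after the first, and $\hat G=G(\hat\Theta)$ satisfies $\|G-\hat G\|_1=O(H^2N^{-1/4})$ in every epoch.

### 3.2 System Identification in Closed Loop

Under the optimal input, a model with Markov parameter error $\Delta$ has residual $d+\Delta*u^*$. To first order in $\Delta$, the log moment generating function of the residual differs from that of $d$ by
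$$F(\xi)=\frac{\mathbb E\big[\langle\xi,\Delta*u^*\rangle\,e^{\langle\xi,d\rangle}\big]}{\mathbb E\,e^{\langle\xi,d\rangle}}.\tag{4}$$
Index coordinates by *sites* $a=(r,i)$, each a time and a sensor, and let $\mathbf 1_a$ be the unit vector at $a$. The *cross part* of a function $f$ is
$$f^\times(\xi)=f(\xi)-\sum_af(\xi_a\mathbf 1_a).$$
Every uncontrolled output is a Gaussian process plus independent coordinates. So the cross part of its log moment generating function is a quadratic form, and the noise model can hide $\Delta$ only if $F^\times$ is one too.

**Theorem 3.3 (Rigidity).** Let $\theta$ be nondegenerate, and let $\Delta=(\Delta_j)_{j\ge1}$ be any summable sequence of $m\times p$ matrices. If $F^\times$ is a quadratic form on every finite set of sites, then $\Delta=0$.

The proof is in Appendix B. Compactness turns the theorem into an inequality involving finitely many tests. Write
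$$\dot\varphi_{\theta,\Delta}(\xi)=\mathrm i\,\mathbb E_\theta\big[\langle\xi,\Delta*u^*\rangle e^{\mathrm i\langle\xi,d\rangle}\big].$$

**Lemma 3.3.** For every compact set $\mathcal K$ of nondegenerate instances, there is an integer $J$ with the following property. If $\theta\in\mathcal K$, $\theta'$ is any instance, and $\Delta=G(\Theta)-G(\Theta')$ has $\|\Delta\|_1\le1/J$, then
$$\max_{j\le J}\big|\varphi_\theta(\xi^j)+\dot\varphi_{\theta,\Delta}(\xi^j)-\varphi_{\theta'}(\xi^j)\big|\ge\|\Delta\|_1/J .$$

### 3.3 Designing the Controller

The Markov parameters do not determine the filter, even in the Gaussian case: $(A,2B,C/2)$ has the same $G$ but a different $d$. We therefore learn the filter separately.

Let $D_t=(d_{t-H+1},\dots,d_t)$ and $D_t^+=(d_{t+1},\dots,d_{t+H})$. Let $\operatorname{clip}$ project each coordinate onto $[-H,H]$. Define
$$\chi_\theta(x,D)=\mathbb E_\theta[x_t^w\mid x^w_{t-H+1}=x,\ D_t=D],\qquad\pi_\theta(D)=\big(CA^j\chi_\theta(0,\operatorname{clip}D)\big)_{j=1}^H .$$
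The operator $V$ acts on $\mathbb R^{mH}$ through its first $H$ blocks.

**Lemma 3.4 (The Nonlinear Filter).**

1. Both $\mathbb E[D_t^+|d_{\le t}]-\pi_\theta(D_t)$ and $q_t-V\pi_\theta(D_t)$ are negligible. This holds for $t\ge H$, and for all $t$ in the stationary version.
2. $\pi_\theta(D)$ is continuous in $(\theta,D)$, has norm $O(H)$, and is $O(H)$-Lipschitz in $D$.
3. The family $\{\pi_\theta\}$ contains a finite $1/T$-net $\Pi$ in the supremum norm with $\log|\Pi|\lesssim1$.

Let $\tau$ be the first time of the commit phase. Form $\hat D_t$ and $\hat D_t^+$ from $\hat d=y-\hat G*u$. The forecast $f_t$ is the average of $\pi(\hat D_t)$ over $\pi\in\Pi$, with weights proportional to
$$\exp\Big(-H^{-4}\sum_{s\in\{t-H,\,t-2H,\dots\},\ s\ge\tau}\|\operatorname{clip}\hat D_s^+-\pi(\hat D_s)\|^2\Big).\tag{5}$$
With $\hat Y$ and $\hat V$ computed from $\hat\Theta$, the input is
$$u_t=-\sum_{j=0}^{t-\tau}\hat Y_j\hat Vf_{t-j}.\tag{6}$$
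In particular, $\|u_t\|=O(H)$ at all times, however poor the estimates are.

## 4 Regret Analysis of TestCommit

Since $\mathbb E\|\hat x_t\|^2=O(H^2)$, identity (1) gives
$$\mathrm{Regret}_\theta(T)\lesssim1+\sum_{t<T}\mathbb E\|\varepsilon_t\|^2 .$$
We let the last epoch run to completion, which only increases the sum.

### 4.1 Regret of an Epoch

**Lemma 4.1.** For every instance and every epoch,
$$\sum_{N\le t<2N}\mathbb E\|\varepsilon_t\|^2\lesssim1+\sqrt N\,\Pr(\text{the epoch explores})+N\,\mathbb E\|G-\hat G\|_1^2 .$$

By Lemma 3.2, the right side is $\lesssim\sqrt N$. The first $N_0$ steps contribute $\lesssim1$. Summing over epochs gives, at every epoch boundary $N$,
$$\sum_{t<N}\mathbb E\|\varepsilon_t\|^2\lesssim\sqrt N .\tag{7}$$
This proves the first part of Theorem 3.1.

### 4.2 Regret after Exploration Stops

Bound (7) forces the inputs to be close to $u^*$ on average. By Lemma 3.3, such inputs identify $G$ at the rate $N^{-1/2}$. In this subsection and in the proof of Lemma 4.2, the constants in $\lesssim$ may depend on $\mathcal K$.

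**Lemma 4.2.** Let $\theta\in\mathcal K$ and $H\ge J$. There is $N_1\lesssim1$ such that the following holds for each epoch with $N\ge N_1$. Outside an event of probability $\lesssim N^{-1/2}$, the epoch does not explore and $\|G-\hat G\|_1\le4JH/\sqrt N$.

On the exceptional event, Lemma 3.2 still gives $\|G-\hat G\|_1^2\lesssim N^{-1/2}$, except with negligible probability. By Lemma 4.1, each epoch with $N\ge N_1$ therefore contributes
$$\lesssim1+\sqrt N\cdot N^{-1/2}+N\big(N^{-1}+N^{-1/2}\cdot N^{-1/2}\big)\lesssim1 .$$
There are $O(\log T)$ such epochs. By (7), the earlier steps contribute $\lesssim\sqrt{N_1}\lesssim1$. The finitely many horizons with $H<J$ are absorbed into $C_{\mathcal K}$. This proves the second part of Theorem 3.1. ∎

## 5 Related Works

After Lale et al. (2020a), square-root regret under partial observation was established in several settings (Simchowitz et al., 2020; Simchowitz, 2020; Athrey et al., 2023). The underlying quadratic sensitivity bound for LQG is due to Mania et al. (2019). These works use linear controllers as the benchmark. Liu (2026) classifies the minimax rates on affinely parameterized Gaussian families.

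The loss of identifiability under optimal feedback was studied by Polderman (1986). It underlies the lower bounds of Simchowitz and Foster (2020), Ziemann and Sandberg (2022) and Liu (2026). Theorem 3.2 applies the Simchowitz–Foster perturbation to the filter state. We include it to complete the dichotomy and claim no new method for it.

Earlier logarithmic rates rely on partly known dynamics (Cassel et al., 2020), structured families (Liu, 2026), singular input costs (Lai and Wei, 1987; Vignola et al., 2026), or assumed excitation (Lale et al., 2020b; Wang et al., 2025).

Non-Gaussianity is a classical source of identifiability in errors-in-variables regression (Reiersøl, 1950), independent component analysis (Comon, 1994) and linear feedback loops (Tugnait and Zhou, 2000). Nonlinear feedback is another (Gustavsson et al., 1977). Theorem 3.3 differs in that the feedback is the exact Bayes-optimal one, which is tuned to the noise law and in the Gaussian case does hide the plant. Gaussian process noise with non-Gaussian sensors is a standard model in robust filtering (Masreliez, 1975).

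We borrow several tools: probing only when information is lacking (Lai and Wei, 1987), control design from Markov parameters (Skelton and Shi, 1994), the uncontrolled output (Simchowitz et al., 2020), moment matching for Gaussian mixtures (Ghosal and van der Vaart, 2001), and interleaving for delayed prediction (Weinberger and Ordentlich, 2002). The proof of Lemma 3.4 uses the Combes–Thomas conjugation and the classical mixing argument for one-dimensional Gibbs measures.

## 6 Conclusion and Future Work

Among the sensor laws considered here, the Gaussian is the only one that forces square-root regret on a typical system. Under any other, near-optimal control supplies all the information the agent needs, even when the law is unknown.

We have not optimized the exponent $c$. The constant $C_{\mathcal K}$ comes from compactness, and it should be expected to be large for nearly Gaussian sensors. Quantifying that transition, finding an efficient algorithm, and treating unbounded non-Gaussian components or non-Gaussian process noise remain to be done.

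# Appendix

Appendix A treats the Markov parameters, and Appendix B proves the rigidity theorem. Appendix C analyzes the nonlinear filter. Appendix D derives Lemma 3.3 from these results. Appendix E proves the two regret lemmas, and Appendix F proves the lower bound and the dichotomy.

## A Markov Parameters, Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Write $\Delta(\mathsf z)=b(\mathsf z)/a(\mathsf z)$, where $a(\mathsf z)=\det(I-\mathsf zA)\det(I-\mathsf zA')$ and $b$ is a matrix polynomial of degree at most $2n$. Since $b=a\Delta$, its coefficients are $O(\max_{l\le2n}\|\Delta_l\|)$. On a fixed disc of radius greater than one, $|a|$ is bounded below. Cauchy's estimate shows that the coefficients of $1/a$ are $O(\lambda^j)$, which proves part 1.

Let $\mathcal G$ be the operator on $\ell^2$ that sends $(u_t)_{t\ge0}$ to $((G*u)_t)_{t\ge1}$. Its norm is at most $\|G\|_1$. In the noiseless problem started at $x$, the outputs are $f+\mathcal Gu$ with $f=(CA^jx)_{j\ge1}$. The unique optimal input is
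$$u=-(R+\mathcal G^*Q\mathcal G)^{-1}\mathcal G^*Qf,$$
and its first entry is $-Kx$. Let $V$ be the first block row of $(R+\mathcal G^*Q\mathcal G)^{-1}\mathcal G^*Q$. Since $R\succ0$, it is bounded and Lipschitz in $\mathcal G$. Finally, $M_l=\sum_jV_jG_{j+l}$, which gives the bound on $M$. ∎

**Proof of Lemma 3.2.** For $t\ge H$, put
$$\tilde d_t=z_t+v_t+\sum_{j=1}^HCA^{j-1}w_{t-j}.\tag{8}$$
Both $d_t$ and its stationary version differ from $\tilde d_t$ by a negligible amount. For $j\le H$, the variables $e^{\mathrm i\langle\xi^j,\tilde d\rangle_t}$ are stationary and bounded, and they are independent along each residue class modulo $2H$.

Each class has $\Omega(N/H)$ terms in $[N/2,N)$. By Hoeffding's inequality, its average deviates from the mean by more than $H/(2\sqrt N)$ with probability $e^{-\Omega(H)}$. A union bound shows that $\theta$ satisfies the first inequality in (3) in all epochs.

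In an exploration phase,
$$y_{t+j}u_t^\top-G_j=d_{t+j}u_t^\top+G_j(u_tu_t^\top-I)+\sum_{l\ne j}G_l\,u_{t+j-l}u_t^\top .$$
Condition on all noises and on the random signs used before time $N$. Outside a negligible event, $\|d_t\|\le H$ throughout. The sums over $t$ of $d_{t+j}u_t^\top$, of $u_tu_t^\top-I$, and of each $u_{t+j-l}u_t^\top$ are martingales with increments $O(H)$. For the last sum, order the terms by the later of the two time indices.

Azuma's inequality and a union bound give $\max_{j\le 2n}\|\tilde G_j-G_j\|=O(H^2N^{-1/4})$ outside a negligible event. The choice of $\hat\Theta$ and Lemma 3.1 then give $\|G-\hat G\|_1=O(H^2N^{-1/4})$.

Now induct over epochs. The first epoch explores. If the error bound holds in one epoch, then $\theta$ satisfies both parts of (3) in the next. That epoch either explores or has $\|G-\hat G\|_1\le N^{-1/4}$. ∎

## B Rigidity, Proof of Theorem 3.3

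All processes in this section are stationary.

**Step 1: Tilting.** For $\xi\in\ell^1$, let $\mathbb P_\xi$ have density proportional to $e^{\langle\xi,d\rangle}$ with respect to $\mathbb P$. Since $\langle\xi,d\rangle$ is a Gaussian plus a bounded variable, this density depends continuously on $\xi$ in $L^1(\mathbb P)$.

Define $\zeta$ by $\langle\xi,g\rangle=\langle\zeta,e\rangle$. Because $W$ and its inverse are causal and summable, $\xi\mapsto\zeta$ is an isomorphism of $\ell^1$, and $\zeta_s$ depends only on $\xi_{\ge s}$. Under $\mathbb P_\xi$, the white noise $e$ acquires mean $\zeta$, and $v_a$ has law proportional to $e^{\xi_av}\mu_i(dv)$.

For $a=(r,i)$ and $r\le t\le\infty$, define the linear form
$$h_{a,t}(\xi)=\sum_{s=r}^t\zeta_s^\top W^{(i)}_{s-r}.$$
Then $h_{a,\infty}(\xi)=\xi_a$, so
$$h_{a,t}(\xi)=\xi_a+(\text{a linear form in }\xi_{>t}).\tag{9}$$
Below, "form" means a member of this countable family. We record two facts.

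- By (9), two proportional forms belong to the same site and are equal.
- For $t<t'$, we have $h_{a,t}=h_{a,t'}$ exactly when $W_j^{(i)}=0$ for all $t-r<j\le t'-r$.

**Step 2: Removing the quadratic part.** Let $\hat v_{a|t}=\mathbb E[v_a|d_{\le t}]$, computed under $\mathbb P$. Conditioning first on $(g_{\le t},v_{\le t})$ gives
$$q_t=\sum_{j\ge0}k_j\,\mathbb E[g_{t-j}|d_{\le t}]=(k*g)_t+\sum_{a=(r,i),\ r\le t}k^{(i)}_{t-r}\,(v_a-\hat v_{a|t}).$$
Put $Z=-\Delta*Y$, so that $Z_0=0$ and $\Delta*u^*=Z*q$. Since $F(\xi)=\mathbb E_\xi\langle\xi,Z*q\rangle$ and $\mathbb E_\xi\,g$ is linear in $\xi$, the function $F$ is a quadratic form plus
$$F_1(\xi)=\sum_{a=(r,i)}\ \sum_{r\le t<\infty}\gamma_{a,t}(\xi)\,\mathbb E_\xi[v_a-\hat v_{a|t}],\qquad\gamma_{a,t}(\xi)=\sum_{l\ge1}\xi_{t+l}^\top Z_l\,k^{(i)}_{t-r}.$$
We have $\sum_{a,t}|\gamma_{a,t}(\xi)|\le m\|Z\|_1\|k\|_1\|\xi\|_1$, and the expectations are bounded by $2\nu$. So $F_1$ is continuous on $\ell^1$ and grows at most linearly.

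By hypothesis, $F_1^\times$ is a quadratic form on each finite set of sites. It also grows at most linearly, so it vanishes. By continuity,
$$F_1(\xi+s\mathbf 1_a)=F_1(\xi)+F_1(s\mathbf 1_a)\qquad\text{for all }s\in\mathbb R\text{ and all }\xi\in\ell^1\text{ with }\xi_a=0 .\tag{10}$$

**Step 3: Large tilts.** Let $v_i^-\le v_i^+$ be the endpoints of the support of $\mu_i$. Write $v_i[h]=v_i^+$ for $h>0$ and $v_i[h]=v_i^-$ for $h<0$. We claim that, if $h_{a,t}(\xi)\ne0$, then
$$\mathbb E_{\beta\xi}\,\hat v_{a|t}\to v_i[h_{a,t}(\xi)]\qquad(\beta\to\infty).\tag{11}$$

Given all coordinates of $v$ except $v_a$, observing $d_{\le t}$ is equivalent to observing $e_s+v_aW^{(i)}_{s-r}$ for $s\le t$, where $W_j=0$ for $j<0$. The conditional law of $v_a$ is therefore proportional to $e^{X'v-\omega v^2/2}\mu_i(dv)$, with
$$\omega=\sum_{s=r}^t\|W^{(i)}_{s-r}\|^2,\qquad|X'-X|\le\kappa,\qquad X=\sum_{s=r}^t(W*d)_s^\top W^{(i)}_{s-r}.$$
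Here $\kappa$ is a constant, because $v$ is bounded and $W$ is summable.

The mean $\vartheta(X')$ of this law is nondecreasing in $X'$ and tends to $v_i^\pm$ as $X'\to\pm\infty$. Since $X$ is a function of $d_{\le t}$, we get $\vartheta(X-\kappa)\le\hat v_{a|t}\le\vartheta(X+\kappa)$ almost surely. Under $\mathbb P_{\beta\xi}$, the variable $X$ is the sum of $\beta h_{a,t}(\xi)$, a $\mathcal N(0,\omega)$ variable and a bounded variable. This proves (11).

Likewise, $\mathbb E_{\beta\xi}\,v_a\to v_i[\xi_a]$ if $\xi_a\ne0$. At every $\xi$ where no form vanishes, dominated convergence now gives
$$F_\infty(\xi):=\lim_{\beta\to\infty}\frac{F_1(\beta\xi)}\beta=\sum_{a,t}\gamma_{a,t}(\xi)\,\big(v_i[\xi_a]-v_i[h_{a,t}(\xi)]\big).\tag{12}$$

**Step 4: The jumps vanish.** Fix $a=(0,i)$ with $\mu_i\ne\delta_0$, so that $v_i^+>v_i^-$. Partition the integers $t\ge0$ into classes on which $h_{a,t}$ is the same form. We show that every class $\mathcal T$ satisfies
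$$Z(\mathsf z)\sum_{t\in\mathcal T}k_t^{(i)}\mathsf z^t=0 .\tag{13}$$
Let $h$ be the form of the class.

*Case $h=h_{a,\infty}$.* For $t\in\mathcal T$, we have $W_j^{(i)}=0$ for all $j>t$. So $x=\bar A^tL^{(i)}$ satisfies $CA\bar A^lx=0$ for all $l\ge0$. Since $\bar A=A-LCA$, induction gives $\bar A^lx=A^lx$, and hence $CA^jx=0$ for all $j\ge1$. By Lemma 3.1, $k_t^{(i)}=Kx=0$, and (13) follows.

*Case $h\ne h_{a,\infty}$.* Let $\mathcal X=\{\xi\in\ell^1:\xi_a=0\}$. By (9), the map $\xi\mapsto\xi-h(\xi)\mathbf 1_a$ is an isomorphism from $\mathcal X$ onto $\ker h$. Every form other than $h$ vanishes on a proper closed subspace of $\ker h$. By Baire's theorem, a dense set of $\xi\in\mathcal X$ has the following property: with $s_0=-h(\xi)$, the only form vanishing at $\xi+s_0\mathbf 1_a$ is $h$. Fix such a $\xi$. Since $h_{a,\infty}$ does not vanish there, $s_0\neq0$.

No form vanishes identically on $\mathcal X+s_0\mathbf 1_a$. Indeed, the only form vanishing on $\mathcal X$ is $h_{a,\infty}$, which equals $s_0$ on this set. By Baire's theorem again, there is $\xi'\in\mathcal X$ such that no form vanishes at $\xi'+s_0\mathbf 1_a$.

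Each form has at most one zero on each of the lines $\xi+s\mathbf 1_a$ and $\xi'+s\mathbf 1_a$. So (12) applies on both lines for all but countably many $s$. For those $s$, equation (10) gives
$$F_\infty(\xi+s\mathbf 1_a)-F_\infty(\xi'+s\mathbf 1_a)=\lim_{\beta\to\infty}\frac{F_1(\beta\xi)-F_1(\beta\xi')}\beta,$$
which does not depend on $s$.

Let $s\to s_0$ from each side and use dominated convergence in (12). The function $F_\infty(\xi'+s\mathbf 1_a)$ has no jump at $s_0$. The function $F_\infty(\xi+s\mathbf 1_a)$ has the jump
$$-(v_i^+-v_i^-)\sum_{t\in\mathcal T}\gamma_{a,t}(\xi),$$
where we used that $\gamma_{a,t}$ does not involve the coordinate $a$. This jump must be zero.

Thus the continuous linear functional $\sum_{t\in\mathcal T}\gamma_{a,t}$ vanishes on a dense subset of $\mathcal X$. It also vanishes at $\mathbf 1_a$, so it is identically zero. Its coefficient at time $j$ is $\sum_{t\in\mathcal T}Z_{j-t}k_t^{(i)}$, which proves (13).

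**Step 5: Conclusion.** Under condition (a), sum (13) over the classes. This gives $Z(\mathsf z)k(\mathsf z)^{(i)}=0$ for every non-Gaussian sensor $i$. These columns span $\mathbb R^p$ for $\mathsf z$ in an interval, so $Z=0$.

Under condition (b), each of $0,\dots,n-1$ forms its own class. Hence $Z(\mathsf z)k_t^{(i)}=0$ for $t<n$, and again $Z=0$.

Since $Y$ is invertible, $\Delta=0$. ∎

## C The Nonlinear Filter, Proof of Lemma 3.4

Index the window by $1,\dots,H$. Given $x_1^w=x$, we have $D=\mathcal Ox+g+v$, where $\mathcal O=(CA^{l-1})_{l\le H}$ and $g\sim\mathcal N(0,\Gamma)$. Here $\Gamma\succeq\sigma_z^2I$ has blocks $\Gamma_{ls}=O(\lambda^{|l-s|})$.

Conjugating $\Gamma$ by $\operatorname{diag}(e^{\alpha l}I)$ changes it by $O(|\alpha|)$ in norm. For small $\alpha$ of either sign, the conjugated inverse therefore has norm at most $2/\sigma_z^2$. Hence $(\Gamma^{-1})_{ls}=O(\lambda^{|l-s|})$.

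The conditional covariance $\Xi$ of $x_H^w$ and $g$ has blocks $O(\lambda^{H-l})$, and so does $\Xi\Gamma^{-1}$. Conditioning first on $v$ gives
$$\chi_\theta(x,D)=A^{H-1}x+\Xi\Gamma^{-1}\big(D-\mathcal Ox-\hat v(x,D)\big),\tag{14}$$
where $\hat v(x,D)$ is the mean of the law proportional to
$$\exp\big(v^\top\Gamma^{-1}(D-\mathcal Ox)-\tfrac12v^\top\Gamma^{-1}v\big)\,\mu^{\otimes H}(dv).\tag{15}$$

**Part 1.** Let $\|x\|\le H$, and cut the window into groups of $\lceil\sqrt H\rceil$ consecutive times. Delete from the exponent in (15) all interactions between nonadjacent groups, and all terms involving $x$ outside the first group. The exponent changes by $O(H\lambda^{\sqrt H})$, so the law changes negligibly in total variation.

Under the new law, the groups form a Markov chain, and only its initial law depends on $x$. Each transition kernel from $b$ to $b'$ is proportional to $e^{U(b,b')}\varrho(db')$, where $\varrho$ does not depend on $b$. The term $U$ is the interaction across one cut, so
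$$|U|=O\Big(\sum_{l\le0<s}\lambda^{s-l}\Big)=O(1).$$
Each kernel thus dominates a fixed positive multiple of a probability measure, uniformly in $D$. It follows that the laws of the second half of $v$ under $x$ and under $0$ differ by $e^{-\Omega(\sqrt H)}$ in total variation.

In (14), the first half of $\hat v$ and the explicit terms in $x$ have negligible coefficients. Hence $\chi_\theta(x,D)-\chi_\theta(0,D)$ is negligible, uniformly over $D$ and $\|x\|\le H$. For arbitrary $x$, it is $O(1+\|x\|)$. By the Gaussian tails of $x^w$ and $d$, the difference
$$\chi_\theta(x^w_{t-H+1},D_t)-\chi_\theta(0,\operatorname{clip}D_t)$$
is negligible.

By the Markov property, the first term equals $\mathbb E[x_t^w|x^w_{t-H+1},d_{\le t}]$. Conditioning on $d_{\le t}$ shows that $\mathbb E[x^w_t|d_{\le t}]-\chi_\theta(0,\operatorname{clip}D_t)$ is negligible. Both claims now follow from $\mathbb E[d_{t+j}|d_{\le t}]=CA^j\,\mathbb E[x_t^w|d_{\le t}]$ and $K=\sum_jV_jCA^j$.

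**Part 2.** Continuity and the norm bound follow from (14) and (15). The derivative of $\hat v$ in $D$ is $\operatorname{Cov}(v)\Gamma^{-1}$, with the covariance taken under (15). Its norm is $O(H)$.

**Part 3.** For $x=0$ and clipped $D$, the exponent in (15) is a quadratic polynomial in $v$. It is bounded in absolute value by some $\Lambda$ with $H^2\le\Lambda=O(H^2)$. On $[-\Lambda,\Lambda]$, the Taylor polynomial of degree $r=\lceil30\Lambda\rceil$ approximates the exponential within $e^{-4\Lambda}$. The normalizing constant in (15) is at least $e^{-\Lambda}$.

Replacing each $\mu_i$ by a law on $[-\nu,\nu]$ with the same first $2r+1$ moments therefore changes $\pi_\theta$ negligibly. By Carathéodory's theorem, that law can be chosen with at most $2r+2$ atoms.

The resulting predictors are described by $O(H^2)$ bounded real parameters, namely $\Theta$, the atoms and the weights. They are $e^{O(H^2)}$-Lipschitz in these parameters. A net of the parameter set gives $\log|\Pi|=O(H^4)$. ∎

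## D Finitely Many Tests Suffice, Proof of Lemma 3.3

First, $\dot\varphi_{\theta,\Delta}(\xi)$ is jointly continuous in $\theta$ and $\Delta\in\ell^1$. Indeed, as $H\to\infty$, Lemma 3.4 approximates $q_t$ in $L^2$, uniformly in $\theta$, by bounded continuous functions of $\theta$ and a finite window of $d$. The law of such a window and the summable filter $Y$ both depend continuously on $\theta$.

Suppose the lemma fails for every $J$, with witnesses $\theta_J,\theta_J',\Delta^J$. Then $0<\delta_J:=\|\Delta^J\|_1\le1/J$. By Lemma 3.1, the sequences $\Delta^J/\delta_J$ decay exponentially, uniformly in $J$. Along a subsequence, therefore, $\theta_J\to\theta\in\mathcal K$ and $\Delta^J/\delta_J\to\Delta$ in $\ell^1$, with $\|\Delta\|_1=1$.

Choose $r_0\in(0,1)$ so that $|\varphi_{\theta'}(\xi)-1|\le1/2$ for every instance $\theta'$ and every $\|\xi\|_1\le r_0$. For each listed $\xi$ in this ball, the failure of the inequality gives
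$$\frac{\log\varphi_{\theta_J'}(\xi)-\log\varphi_{\theta_J}(\xi)}{\delta_J}\longrightarrow\frac{\dot\varphi_{\theta,\Delta}(\xi)}{\varphi_\theta(\xi)}=F(\mathrm i\xi),$$
with $F$ as in (4).

Fix a finite set of sites at nonpositive times. The cross part of the left side is a quadratic form. Quadratic forms that converge on a dense subset of a ball converge to a quadratic form. Hence $F^\times(\mathrm i\xi)$ is a quadratic form for small real $\xi$.

On this set of sites, $F$ is a ratio of entire functions whose denominator is positive on real vectors. By analytic continuation, $F^\times$ is a quadratic form on all real vectors. By stationarity, the same holds on every finite set of sites. Theorem 3.3 gives $\Delta=0$, a contradiction. ∎

## E Regret Upper Bound, Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** By (2), Lemma 3.4 and the bound on the inputs, $\|\varepsilon_t\|$ is at most $O(H)$ plus a negligible variable. So the exploration steps, together with the first and last $H$ steps of the commit phase, contribute $\lesssim1+\sqrt N\Pr(\text{the epoch explores})$.

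Put $\Delta=G-\hat G$. Equation (6) is equivalent to $u_t+\sum_{j=1}^{t-\tau}\hat M_ju_{t-j}=-\hat Vf_t$. For $t\ge\tau+H$, equation (2) then gives, up to a negligible term,
$$\varepsilon_t=\sum_{j=1}^H(M_j-\hat M_j)u_{t-j}+(V-\hat V)f_t+V\big(\pi_\theta(D_t)-f_t\big).$$
By Lemma 3.1, the first two terms are $\lesssim\|\Delta\|_1$. It remains to bound the forecast error.

Let $\pi_0\in\Pi$ be within $1/T$ of $\pi_\theta$. For $\tau\le t<2N-H$, put $\bar f_t=\mathbb E[\operatorname{clip}\hat D_t^+|\mathcal F_t]$. The entries of $\hat d-d=\Delta*u$ are $O(H\|\Delta\|_1)$. Lemma 3.4 therefore gives, up to a negligible term,
$$\|\bar f_t-\pi_\theta(D_t)\|+\|\pi_0(\hat D_t)-\pi_\theta(D_t)\|\lesssim\|\Delta\|_1+1/T .\tag{16}$$

We use the following standard bound (Cesa-Bianchi and Lugosi, 2006, Section 3.3). If $e^{-\eta\ell}$ is concave in the forecast for each loss $\ell$, then exponentially weighted averaging with rate $\eta$ has total loss at most $\eta^{-1}\log|\Pi|$ above that of any expert.

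Here forecasts and targets are at squared distance $O(H^3)\le H^4/2$, so the squared loss has this property for $\eta=H^{-4}$. Applying the bound to each residue class modulo $H$ in (5) gives
$$\sum_{\tau\le t<2N-H}\Big(\|\operatorname{clip}\hat D_t^+-f_t\|^2-\|\operatorname{clip}\hat D_t^+-\pi_0(\hat D_t)\|^2\Big)\le H^5\log|\Pi|\lesssim1 .$$
The event $\{t\ge\tau\}$ and both forecasts are $\mathcal F_t$-measurable. In expectation, we may therefore replace the target by $\bar f_t$. Together with (16), this yields
$$\mathbb E\sum_{\tau\le t<2N-H}\|f_t-\pi_\theta(D_t)\|^2\lesssim1+N\,\mathbb E\|\Delta\|_1^2 .\qquad∎$$

**Proof of Lemma 4.2.** Write $\operatorname{avg}$ for the average over $N/2\le t<N$, and define
$$\beta_N=\max_{j\le J,\ 0\le l\le2H}\Big\|\operatorname{avg}\big(u_{t-l}\,e^{\mathrm i\langle\xi^j,d\rangle_t}\big)-\mathbb E\big[u^*_{-l}\,e^{\mathrm i\langle\xi^j,d\rangle}\big]\Big\|,$$
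where the expectation is taken in the stationary version. We first show that $\mathbb E\beta_N^2\lesssim N^{-1/2}$.

Put $\tilde u_t=-\sum_{j=0}^HY_jV\pi_\theta(D_{t-j})$. By (2), $u=Y*\varepsilon-Y*q$. For $t\ge2H$, Lemma 3.4 shows that $u_t-\tilde u_t$ equals $(Y*\varepsilon)_t$ up to a negligible term. By (7),
$$\operatorname{avg}\mathbb E\|u_{t-l}-\tilde u_{t-l}\|^2\lesssim N^{-1/2}.$$

The variable $\tilde u_{t-l}\,e^{\mathrm i\langle\xi^j,d\rangle_t}$ is a function of $O(H)$ consecutive values of $d$, with size and Lipschitz constant $\lesssim1$. Replacing $d$ by $\tilde d$ from (8) changes it negligibly and makes it stationary and $O(H)$-dependent. Its average then has variance $\lesssim1/N$. By the stationary case of Lemma 3.4, its mean differs negligibly from the expectation in $\beta_N$. Summing over the pairs $(j,l)$ proves $\mathbb E\beta_N^2\lesssim N^{-1/2}$.

Now work on the event of Lemma 3.2. Let $\Theta'\in\mathcal C_N$ have witness $\mu'$, and put $\theta'=(\Theta',\mu')$ and $\Delta=G-G(\Theta')$. Then $\|\Delta\|_1\le2H^3N^{-1/4}$, and the residual is $d+\Delta*u$. For $j\le J$, Taylor's formula gives
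$$\hat\varphi_{N,\Theta'}(\xi^j)=\hat\varphi_{N,\Theta}(\xi^j)+\mathrm i\operatorname{avg}\big(\langle\xi^j,\Delta*u\rangle_t\,e^{\mathrm i\langle\xi^j,d\rangle_t}\big)+O(H^2\|\Delta\|_1^2).$$
The middle term differs from $\dot\varphi_{\theta,\Delta}(\xi^j)$ by at most $(\beta_N+O(H\lambda^H))\|\Delta\|_1$, where Lemma 3.1 bounds the lags of $\Delta$ beyond $H$. Since both $\theta$ and $\theta'$ satisfy (3),
$$\big|\varphi_\theta(\xi^j)+\dot\varphi_{\theta,\Delta}(\xi^j)-\varphi_{\theta'}(\xi^j)\big|\le\frac{2H}{\sqrt N}+\Big(\beta_N+O\big(H^5N^{-1/4}\big)\Big)\|\Delta\|_1 .$$

Let $N_1$ be a sufficiently large multiple of $J^4H^{20}$. For $N\ge N_1$, the $O(\cdot)$ term is at most $1/(4J)$ and $\|\Delta\|_1\le1/J$. By Markov's inequality, $\beta_N\le1/(4J)$ outside an event of probability $\lesssim N^{-1/2}$.

Lemma 3.3 then gives $\|\Delta\|_1\le4JH/\sqrt N$, simultaneously for all $\Theta'\in\mathcal C_N$. The set $\mathcal C_N$ contains $\Theta$, and $8JH/\sqrt N\le N^{-1/4}$. Hence the epoch does not explore. ∎

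## F Lower Bound and Dichotomy, Proofs of Theorem 3.2 and Corollary 3.1

**Proof of Theorem 3.2.** Constants here may depend on $\Theta$. Put $\alpha=T^{-1/4}$, and consider
$$A'=A+\alpha BK,\qquad B'=(1+\alpha)B,\qquad C'=C,$$
with process noise covariance $\Sigma_w'=\Sigma-A'(I-LC)\Sigma A'^\top=\sigma_w^2I+O(\alpha)$. Changing coordinates by $\sigma_w\Sigma_w'^{-1/2}$ gives a system with the same input-output law and noise covariance $\sigma_w^2I$. That system lies in $\mathcal U$ for large $T$. We compute in the original coordinates.

The primed system has the same $\Sigma$ and $L$ as $\Theta$. So the time-varying Kalman gains $L_t,L_t'$ are both $L+O(\lambda^t)$, and the innovation covariances differ by $O(\lambda^t)$.

Since $A'-B'K=A-BK$, the gain $K$ has cost matrix $P$ in both systems. Thus $P'\preceq P$ for small $\alpha$ of either sign, and $dP'/d\alpha=0$ at $\alpha=0$. Differentiating $RK'=B'^\top P'(A'-B'K')$ gives
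$$K'=K+\alpha\Psi^{-1}RK+O(\alpha^2).\tag{17}$$

Fix a policy with finite regret in both systems, and let $N=\lfloor T/2\rfloor$. Let $\mathbb P,\mathbb P'$ be the laws of the history before time $N$, and let $\|\cdot\|_N$ be the $\ell^2$ norm over $t<N$. Run both Kalman filters on the same history, and put $\varepsilon_t'=u_t+K'\hat x_t'$.

Under $\mathbb P$, the innovations $\iota_t$ are independent Gaussians whatever the policy, and
$$\hat x_{t+1}=(A-BK)\hat x_t+B\varepsilon_t+L_{t+1}\iota_{t+1}.$$
Let $x^*$ solve this recursion with $\varepsilon=0$. Then $\|\hat x-x^*\|_N=O(\|\varepsilon\|_N)$. Since $K_t-K=O(\lambda^{T/2})$ for $t<N$, identity (1) gives, for large $T$,
$$\mathbb E\|\varepsilon\|_N^2=O(1+\mathrm{Regret}),\qquad\text{and likewise}\qquad\mathbb E'\|\varepsilon'\|_N^2=O(1+\mathrm{Regret}').\tag{18}$$

Suppose that $\mathbb E\|\varepsilon\|_N^2\le\kappa_0\sqrt T$ for a small constant $\kappa_0\le1$. Let $b_t=\hat x_t'-\hat x_t$, and let $\bar b_t$ be the difference of the one-step state predictions. Then
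$$\bar b_{t+1}=A'b_t+\alpha B\varepsilon_t,\qquad b_{t+1}=(I-L'_{t+1}C)\bar b_{t+1}+(L'_{t+1}-L_{t+1})\iota_{t+1}.$$
This recursion is exponentially stable, uniformly in small $\alpha$. Hence
$$\mathbb E\big(\|b\|_N^2+\|\bar b\|_N^2\big)=O\big(1+\alpha^2\,\mathbb E\|\varepsilon\|_N^2\big)=O(1).$$
The two conditional laws of $y_t$ are Gaussian, with means differing by $C\bar b_t$ and covariances differing by $O(\lambda^t)$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P')=O(1)$.

Next, $\varepsilon_t'=\varepsilon_t+(K'-K)\hat x_t+K'b_t$. By (17),
$$\|\varepsilon'\|_N\ge\alpha\|\Psi^{-1}RKx^*\|_N-O\big(\alpha^2\|x^*\|_N+\|\varepsilon\|_N+\|b\|_N\big).$$
The stationary limit of $-Kx^*$ is $u^*=-Y*k*g$, which has positive variance because $k\ne0$. By the ergodic theorem, $N^{-1}\|\Psi^{-1}RKx^*\|_N^2$ converges in probability to some $\gamma>0$.

For small enough $\kappa_0$ and large $T$, Markov's inequality shows that the event $\mathcal A=\{\|\varepsilon'\|_N^2\ge\gamma\sqrt T/8\}$ has $\mathbb P(\mathcal A)\ge1/2$. The inequality
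$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}-\log2$$
then gives $\mathbb P'(\mathcal A)=\Omega(1)$, so $\mathbb E'\|\varepsilon'\|_N^2=\Omega(\sqrt T)$. Whether or not the supposition holds, (18) shows that one of the two regrets is $\Omega(\sqrt T)$. ∎

**Proof of Corollary 3.1.** If $p=m=1$ and $k\ne0$, condition (a) holds for every $\mu\ne\delta_0$.

Now let $p\le n$ and $Q\ne0$. Condition (b) holds for every $\mu\ne\delta_0$ if none of the following functions vanishes at $\Theta$:
$$\det(KK^\top),\qquad\det\big[L^{(i)},\bar AL^{(i)},\dots,\bar A^{n-1}L^{(i)}\big],\qquad\|CA\bar A^jL^{(i)}\|^2\qquad(i\le m,\ 0\le j<n).$$
These functions are analytic on the connected open set of stable systems. Their zero sets are therefore null, provided one system makes them all nonzero.

Take $A$ diagonal with distinct entries in $(0,1)$, take $B$ of rank $p$, and take $C=\epsilon\,b\mathbf 1^\top$. Here $\mathbf 1\in\mathbb R^n$ is the all-ones vector, and $b\in\mathbb R^m$ has nonzero entries and $b^\top Qb>0$. Then $(A,Q^{1/2}C)$ is observable, so $P\succ0$ and $K$ has rank $p$.

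As $\epsilon\to0$, we have $\bar A\to A$ and
$$L^{(i)}/\epsilon\to b_i\,\sigma_w^2\sigma_z^{-2}(I-A^2)^{-1}\mathbf 1 .$$
After rescaling, the second function tends to a nonzero multiple of a Vandermonde determinant. The third tends to a positive multiple of $(\mathbf 1^\top A^{j+1}(I-A^2)^{-1}\mathbf 1)^2>0$. So all three are nonzero for small $\epsilon>0$.

In both cases $k\ne0$, and the nondegeneracy condition persists on a small compact neighborhood $\mathcal U$ of $\Theta$. For $\mu\ne\delta_0$, apply the second part of Theorem 3.1 with $\mathcal S=\mathcal U$ and $\mathcal K=\mathcal U\times\{\mu\}$. For $\mu=\delta_0$, combine its first part with Theorem 3.2. ∎
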